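# Optimal Mean and Variance Bounds for the Numerical Rank of Singular Kernel Matrices with Random Particles at Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let two unit hypercubes in $\mathbb R^d$ share a face of dimension $d'<d$, and place $n$ independent uniform particles in each. Singh and Ambikasaran bounded the mean and variance of a surrogate for the rank of the resulting kernel matrix. We find the optimal form of such bounds for the numerical rank itself, that is, the number of singular values above a fixed fraction $\varepsilon$ of the largest.

For small $\varepsilon$, and over kernels whose far-field blocks have uniformly bounded stable rank, the worst-case mean and the worst-case standard deviation have the same exact order. It is $(n/\log n)^{d'/d}$ for $d'\ge1$ and $\log n$ for $d'=0$. No fixed kernel can sustain polynomial growth: for every kernel continuous on the product of the open cubes, and arbitrary i.i.d. particle distributions, the mean is at most $C\varepsilon^{-2}\log n$ for infinitely many $n$, with $C$ absolute. Finally, for uniform particles, a shared vertex and kernels such as $|x-y|^{-d}$, we find the limit law of the numerical rank. For small $\varepsilon$ it is not Gaussian, and the variance has order $\log^2 n$.

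**Keywords:** Numerical rank, Stable rank, Random kernel matrices, Weak admissibility, Lower bounds, Szegő limit theorem.

**AMS Subject Classifications:** 65F55, 60B20, 15A18.

## 1 Introduction

Hierarchical matrix algorithms with weak admissibility compress the interaction between clusters that touch, so their cost depends on the rank of such blocks. The classical estimates place the particles on a grid. Singh and Ambikasaran [1] replaced the grid by independent uniform particles, which makes the rank a random variable.

Their theorems concern a **surrogate** $\mathcal R$, computed from cell occupancies, which bounds the rank of an entrywise approximant. Their experiments measure the **numerical rank** $r_\varepsilon$, defined through singular values. From the two together they suggest that the rank of a vertex-sharing block has a stable spread and may be Gaussian.

We ask what the best possible bounds are for $r_\varepsilon$. For small fixed $\varepsilon$ and the kernel class of Definition 2.1, which contains the seven kernels tested in [1], the answer is as follows.

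| | Bound in [1] for $\mathcal R$ | Worst case for $r_\varepsilon$ |
|---|---|---|
| Mean, $d'=0$ | $O(\log n)$ | $\Theta(\log n)$ |
| Variance, $d'=0$ | $O((\log\log\log n)^2)$ | $\Theta(\log^2 n)$ |
| Mean, $d'\ge1$ | $O(n^{d'/d})$ | $\Theta((n/\log n)^{d'/d})$ |
| Variance, $d'\ge1$ | $O((n^{d'/d}\log\log\log n)^2)$ | $\Theta((n/\log n)^{2d'/d})$ |

Thus one bound is sharp, two improve by a power of the logarithm, and one fails for the numerical rank. This does not contradict the theorems of [1], which are about $\mathcal R$. Our results concern the spectral norm, and we make no claim about optimal entrywise approximation.

### Existing Work vs. Our Approach

Weak admissibility is due to Hackbusch, Khoromskij and Kriemann [2]. Khan, Kandappan and Ambikasaran [3] proved upper bounds on grids for all $d$ and $d'$, using the subdivision that [1] and this article also use. Beckermann and Townsend [4] gave logarithmic upper bounds for Cauchy matrices. None of these works gives lower bounds for random particles.

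Koltchinskii and Giné [5] showed, for symmetric kernels, that the normalized sample spectrum converges almost surely in $\ell^2$ to the operator spectrum exactly in the Hilbert–Schmidt case. For a fixed square-integrable kernel, the law of large numbers keeps $r_\varepsilon$ bounded in probability. The questions studied here therefore concern stronger singularities, and bounds that are uniform over a class of kernels.

Widom [6] found the singular value density of the Hilbert matrix. Pushnitski [7] extended this to homogeneous kernels sampled at the integers, and Pastur and Pushnitski [8] studied ergodic Hankel operators. Our Lemma 4.4 adapts their Szegő-type reasoning. The additional point here is that the density is evaluated at a threshold that stays random in the limit.

Theorem 3.2 resembles the classical fact that, in an i.i.d. sum with infinite mean, the largest term dominates infinitely often (see [9]). Its proof combines an inequality of Talagrand [10] with a choice of sample sizes in the manner of Pólya peaks [11].

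### Highlights of the Article

- **Exact worst case.** For $d'\ge1$, random clumps lower the worst-case mean below the grid order $n^{d'/d}$ by exactly $(\log n)^{d'/d}$ (Theorem 3.1 and Remark 4.1).
- **An obstruction without smoothness.** At fixed tolerance, every continuous kernel has logarithmic expected rank for infinitely many $n$, under any i.i.d. sampling (Theorem 3.2).
- **Failure of concentration.** For $1/|x-y|$ on adjacent intervals, the first experiment of [1], the fluctuations are as large as the mean and are not Gaussian (Theorem 3.3).

### Outline of the Article

Section 2 fixes notation and Section 3 states the theorems. Section 4 develops four lemmas, and Section 5 proves the theorems. Section 6 compares them with the data in [1], and Section 7 concludes. Appendix A treats the surrogate.

## 2 Preliminaries

### 2.1 Notation and Definitions

The sources $y_j$ lie in the interior of $Y=[0,1]^d$ and the targets $x_i$ in the interior of $X=[0,1]^{d'}\times[-1,0]^{d-d'}$, where $0\le d'<d$. All particles are independent, and they are uniform unless stated otherwise. For a real or complex kernel $\mathcal K$, put $K_n=(\mathcal K(x_i,y_j))_{i,j\le n}$. We write $N(E)$ for the number of sources in $E$, and $|E|$ for the volume of $E$.

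For a matrix $A$ with singular values $\|A\|=\sigma_1\ge\sigma_2\ge\cdots$, define
$$r_\varepsilon(A)=\#\{k:\sigma_k\ge\varepsilon\sigma_1\},\qquad \operatorname{sr}(A)=\frac{\|A\|_F^2}{\|A\|^2},\qquad \nu(t;A)=\#\{k:\sigma_k>t\},$$
with $r_\varepsilon(0)=\operatorname{sr}(0)=0$. Here $0<\varepsilon<1$, and $\operatorname{sr}$ is the stable rank. Clearly $r_\varepsilon\le\varepsilon^{-2}\operatorname{sr}$. We often use Weyl's inequality,
$$\nu(s+t;A+B)\le\nu(s;A)+\nu(t;B)\qquad(s,t\ge0).$$

Let $\rho(y)$ be the largest of the last $d-d'$ coordinates of $y$. For $k\ge1$, the layer $\{2^{-k}<\rho\le2^{1-k}\}$ is tiled by $h_k=2^{d'k}(2^{d-d'}-1)$ half-open dyadic cubes of side $2^{-k}$. We call them the **cells** of level $k$. Each is at distance at least $2^{-k}$ from $X$.

### 2.2 The Class of Kernels

**Definition 2.1.** For $S\ge1$, the class $\mathfrak F(S)$ consists of the Borel kernels such that every finite matrix $(\mathcal K(x_i,y_j))$ whose sources all lie in one cell has stable rank at most $S$.

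**Lemma 2.1.** *Let $\mathcal K(x,y)=P(x,y)\,g(|x-y|)$, where $P$ is a polynomial and $g$ is $C^1$ and nonvanishing on $(0,2\sqrt d\,]$, with $|rg'(r)|\le a|g(r)|$ for some $a\ge1$. Then $\mathcal K\in\mathfrak F(S)$, with $S$ depending only on $d$, $a$ and $\deg P$.*

*Proof.* Cut a cell into $\lceil3a\sqrt d\,\rceil^d$ equal subcubes, and let $y^*$ be the centre of the one containing $y$. Along the segment from $y$ to $y^*$, the function $\log g(|x-\cdot|)$ changes by at most $1/3$. So $P(x,y)g(|x-y^*|)$ approximates each entry with relative error at most $e^{1/3}-1<1/2$. This approximant has rank at most $R=\lceil3a\sqrt d\,\rceil^d\binom{d+\deg P}{d}$.

By the Eckart–Young theorem, the matrix $A$ satisfies $\|A\|_F^2\le R\|A\|^2+\frac14\|A\|_F^2$. Hence $\operatorname{sr}(A)\le4R/3$. ∎

Write $r=|x-y|$. The lemma covers $1/r$, $e^{ir}/r$, $(1+r)^{-1/2}$, $e^{-r}$ and $r$ with $P=1$. It covers $\log r$ with $P=r^2-1$, and $\sin r$ with $P=\prod_{j=1}^d(r^2-j^2\pi^2)$. These are the seven kernels of [1].

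### 2.3 Inequalities Used

We use Chernoff's bounds, the Efron–Stein inequality [12], and the following three facts.

**(H) Hilbert.** A finite or infinite matrix with $|A_{ij}|\le c/(i+j)$ for $i,j\ge1$ has norm at most $\pi c$.

**(M) Mallows [13].** Multinomial counts satisfy $\mathbb P(N_i\le k_i\text{ for all }i)\le\prod_i\mathbb P(N_i\le k_i)$.

**(T) Talagrand [10, Theorem 3.1.1, with $q=2$].** Let $\mathcal A$ have probability $\alpha>0$ in a product probability space $\Omega^n$, and put
$$f(\mathcal A,\mathbf x)=\min_{\mathbf u,\mathbf v\in\mathcal A}\#\{i:x_i\notin\{u_i,v_i\}\}.$$
Then $\mathbb E\,2^{f}\le\alpha^{-2}$. Integrating the resulting tail bound gives $\|f\|_{L^2}\le2\log_2(1/\alpha)+3$. We apply this to Borel sets in Polish spaces, for which $f$ is universally measurable.

## 3 Main Results

Put $\Phi(n)=\log n$ if $d'=0$, and $\Phi(n)=(n/\log n)^{d'/d}$ if $d'\ge1$.

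**Theorem 3.1 (Worst-Case Mean and Variance).** *There are positive constants $C_d,S_d,\varepsilon_d$ such that the following hold for uniform particles.*

*(i) For all $\mathcal K\in\mathfrak F(S)$, $n\ge2$ and $0<\varepsilon<1$,*
$$\big(\mathbb E\,r_\varepsilon(K_n)^2\big)^{1/2}\le C_d\,S\,\varepsilon^{-2}\,\Phi(n).$$

*(ii) For fixed $S\ge S_d$ and $\varepsilon\le\varepsilon_d$, as $n\to\infty$,*
$$\sup_{\mathcal K\in\mathfrak F(S)}\mathbb E\,r_\varepsilon(K_n)=\Theta(\Phi(n)),\qquad \sup_{\mathcal K\in\mathfrak F(S)}\operatorname{Var}r_\varepsilon(K_n)=\Theta(\Phi(n)^2).$$

*(iii) For each $d$ and $d'$, a single positive radial kernel in $\mathfrak F(S_d)$, real-analytic for $x\ne y$, attains both orders along a sequence of sizes $n\to\infty$, for every fixed $\varepsilon\le\varepsilon_d$.*

When $d'\ge1$, passing to a subsequence in (iii) is unavoidable, by the next theorem.

**Theorem 3.2 (No Kernel Sustains Superlogarithmic Growth).** *There is an absolute constant $C_*$ with the following property. Let $\mathcal K$ be continuous on $\operatorname{int}X\times\operatorname{int}Y$. Let the targets and the sources be independent i.i.d. samples from arbitrary probability measures on $\operatorname{int}X$ and $\operatorname{int}Y$. Then*
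$$\liminf_{n\to\infty}\frac{\mathbb E\operatorname{sr}(K_n)}{\log n}\le C_*,\qquad\text{and hence}\qquad\liminf_{n\to\infty}\frac{\mathbb E\,r_\varepsilon(K_n)}{\log n}\le\frac{C_*}{\varepsilon^2}.$$

The kernel may blow up arbitrarily fast at the boundary. The order $\log n$ is optimal for all $d$ and $d'$: for uniform particles, the kernel that takes the reciprocal distance between last coordinates produces the matrix of Theorem 3.3(iii).

For the third theorem, let $d'=0$ and
$$\mathcal K(x,y)=F(y-x),\qquad F(z)=\frac{P(z)}{|z|^{d+\deg P}},\tag{3.1}$$
where $P\neq0$ is a homogeneous polynomial. This includes $|x-y|^{-d}$ and the dipole kernels.

Let $\{\xi_i\}$ and $\{\eta_j\}$ be independent unit-intensity Poisson processes on $(0,\infty)^d$. Let $\Lambda$ be the $\ell^2$ operator norm of the infinite matrix $(F(\xi_i+\eta_j))$.

Let $\mathsf m$ be the law of $y/|y|_\infty$ for $y$ uniform in $Y$. Let $\tau(u)$ be the integral operator on $L^2(\mathsf m)$ with kernel $F(e^{u/(2d)}\theta+e^{-u/(2d)}\theta')$. Define
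$$\hat\tau(\omega)=\int_{\mathbb R}e^{-i\omega u}\tau(u)\,du,\qquad\mathcal N(t)=\frac1{2\pi}\int_{\mathbb R}\nu(t;\hat\tau(\omega))\,d\omega.$$

**Theorem 3.3 (Limit Law for a Shared Vertex).** *Take the kernel (3.1), uniform particles and a fixed $\varepsilon\in(0,1)$.*

*(i) Almost surely $0<\Lambda<\infty$. In distribution and with all moments,*
$$r_\varepsilon(K_n)/\log n\longrightarrow Z_\varepsilon:=\mathcal N(\varepsilon\Lambda).$$

*(ii) If $\varepsilon$ is small enough, depending on $F$, then $0<\mathbb P(Z_\varepsilon=0)<1$. In that case the mean is $\Theta(\log n)$, the variance is $\Theta(\log^2n)$, and no centring and scaling of $r_\varepsilon(K_n)$ has a nondegenerate Gaussian limit.*

*(iii) For $d=1$ and $\mathcal K=1/|x-y|$, the conclusions of (ii) hold for every $\varepsilon\in(0,1)$, and*
$$Z_\varepsilon=\frac1{\pi^2}\operatorname{arccosh}\max\Big\{1,\frac{\pi}{\varepsilon\Lambda}\Big\}.$$

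Part (iii) also covers $e^{i|x-y|}/|x-y|$, whose matrix differs only by diagonal unitary factors.

## 4 Fundamental Framework

Throughout, $L=\log n$. In the arguments for Theorem 3.1, the constants $c,C$ depend only on $d$. In those for Theorem 3.3 they may also depend on $F$.

### 4.1 Clumps Near the Shared Face

Suppose $d'\ge1$, so that $d\ge2$. Choose $k_0$ with $2^{dk_0}\le n/L<2^{d(k_0+1)}$, and put
$$m=2^{d'k_0},\qquad T=\{y\in Y:\rho(y)\le2^{-k_0}\},\qquad J=\lceil\log_2L\rceil.$$
Then $2^{-d}\Phi(n)\le m\le\Phi(n)$ and $n|T|\le2^dmL$. At most $2^dm$ cells lie outside $T$.

The following balls-in-bins estimate holds for every subset of $T$ of the given volume.

**Lemma 4.1.** *Let $n\ge n_0(d)$ and $1\le j\le J$, and let $E\subset T$ be Borel with $|E|=2^{-j}|T|$. With probability at least $1-\exp(-n^{1/(3d)})$, some cell contains at least $L/(32d^2j)$ sources lying in $E$.*

*Proof.* The set $E'=E\cap\{\rho>2^{-k_0-j-1}\}$ has volume at least $|E|/2$. Tile $T$ by dyadic cubes of side $2^{-k_0-j-1}$ and volume $v$. Each one that meets $E'$ in positive volume lies in a single cell.

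Call such a cube *rich* if it contains volume at least $2^{-j-2}v$ of $E'$. The other cubes contain at most $|E|/4$ in total. So the number of rich cubes is at least
$$|E|/(4v)=m\,2^{(d-1)j+d-2}\ge m.$$

Put $\lambda=2^{-4dj}L$. Since $n2^{-j-2}v\ge2^{-d(j+1)-j-2}L\ge\lambda$, we can choose in each of $m$ rich cubes a set $G\subset E'$ of volume $\lambda/n$.

Let $k=\lceil L/(32d^2j)\rceil$. For large $n$ we have $k\le L/(16d^2j)\le L$, and so
$$\mathbb P(N(G)=k)\ge(\lambda/k)^ke^{-2\lambda}\ge2^{-4djk}e^{-2\lambda}\ge n^{-1/(2d)}.$$
By (M), all $m$ counts are below $k$ with probability at most $\exp(-mn^{-1/(2d)})$. Since $m\ge2^{-d}(n/L)^{1/d}$, the lemma follows. ∎

### 4.2 Evenly Filled Cubes

Let $f_b(r)=(1+r^2/b^2)^{-d}$.

**Lemma 4.2.** *Let $d'\ge1$. There are $c_1\in(0,1)$ and $C_1\ge1$, depending only on $d$, with the following property. Tile $X$ and $Y$ by cubes of side $b=1/M$, and suppose that each cube holds between $\lambda/2$ and $2\lambda$ particles, where $\lambda>0$. If $f_b(|x_i-y_j|)\le G_{ij}\le2^df_b(|x_i-y_j|)$, then*
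$$\|G\|\le C_1\lambda,\qquad\nu(c_1\lambda;G)\ge c_1M^{d'}.$$

*Proof.* If two cubes differ by a translation $bz$, the entries linking them are at most $C(1+|z|)^{-2d}$. All row and column sums are therefore at most $C\lambda$, which bounds $\|G\|$.

Fix an integer $R$. For $a\in(R\mathbb Z)^{d'}\cap[0,M)^{d'}$, put $Y_a=b(a,0)+[0,b]^d$ and $X_a=Y_a-b(0,\mathbf 1)$, where $\mathbf 1\in\mathbb R^{d-d'}$ is the all-ones vector. There are at least $(M/R)^{d'}$ such pairs.

Compress $G$ to the normalized indicator vectors of the particles in these cubes. The diagonal entries of the compression are at least $\frac\lambda2(1+4d)^{-d}$. Its off-diagonal row and column sums are at most $C\lambda R^{-2d}$. For a large enough $R=R(d)$, all its singular values are thus at least $\frac\lambda4(1+4d)^{-d}$. Compression does not increase singular values, so the second bound follows. ∎

**Remark 4.1.** Put one particle at the centre of each cube, so that $n=M^d$ and $\lambda=1$. The lemma then applies to $G_{ij}=(b/|x_i-y_j|)^{2d}$. On grids, the fixed kernel $|x-y|^{-2d}$ therefore has $r_\varepsilon\ge c_1n^{d'/d}$ at every size, for $\varepsilon\le c_1/C_1$. So Theorems 3.1(i) and 3.2 both fail on grids when $d'\ge1$.

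### 4.3 A Truncated Frobenius Norm

For $t>0$ put
$$\Psi_t(A)=\sum_k\min\{\sigma_k^2/t,1\}=\min_B\big\{\operatorname{rank}B+\|A-B\|_F^2/t\big\},$$
where the second equality is the Eckart–Young theorem. The second form shows three things:

- $\Psi_t$ does not increase on passing to a submatrix.
- $\Psi_t(A+B)\le\Psi_t(A)+\operatorname{rank}B$.
- $\Psi_t$ is subadditive over disjoint rectangular blocks.

The first form gives, for $A\ne0$,
$$\operatorname{sr}(A)\le\max\{1,t/\|A\|^2\}\,\Psi_t(A).\tag{4.1}$$

**Lemma 4.3.** *For any Borel kernel, any two particle distributions, and $s,t>0$,*
$$\text{(a)}\ \ \mathbb E\,\nu(4s;K_n)\le15\log_2\frac2{\mathbb P(\|K_n\|\le s)},\qquad\text{(b)}\ \ \|\Psi_t(K_n)\|_{L^2}\le8\,\mathbb E\Psi_t(K_n)+30.$$

*Proof.* Let $\mathcal A$ be a Borel set of configurations $(\mathbf x,\mathbf y)$ of probability at least $\alpha>0$. Put
$$\mathcal A_{\mathbf u}=\{\mathbf y:(\mathbf u,\mathbf y)\in\mathcal A\},\qquad\mathcal A'=\{\mathbf u:\mathbb P(\mathcal A_{\mathbf u})\ge\alpha/2\}.$$
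Then $\mathbb P(\mathcal A')\ge\alpha/2$.

Given $\mathbf x$, choose $\mathbf u^1,\mathbf u^2\in\mathcal A'$ attaining $f(\mathcal A',\mathbf x)$. Apart from $f(\mathcal A',\mathbf x)$ exceptions, the rows split into two groups, on which $\mathbf x$ agrees with $\mathbf u^1$ and with $\mathbf u^2$ respectively. Within group $a$, split the columns in the same way, using two members of $\mathcal A_{\mathbf u^a}$.

This writes $K_n$ as the sum of four disjoint rectangular blocks and a matrix of rank at most
$$\Delta=f(\mathcal A',\mathbf x)+f(\mathcal A_{\mathbf u^1},\mathbf y)+f(\mathcal A_{\mathbf u^2},\mathbf y).$$
Each block is a submatrix of the kernel matrix of a configuration in $\mathcal A$.

Apply (T) first in $\mathbf y$, with $\mathbf x$ fixed, and then in $\mathbf x$. Any nonnegative random variable bounded by $\Delta$ then has $L^2$ norm at most
$$3\big(2\log_2(2/\alpha)+3\big)\le15\log_2(2/\alpha).$$

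For (a), take $\mathcal A=\{\|K_n\|\le s\}$, so that $\nu(4s;K_n)\le\Delta$. For (b), take $\mathcal A=\{\Psi_t\le2\mathbb E\Psi_t\}$ and $\alpha=1/2$, so that $(\Psi_t-8\mathbb E\Psi_t)_+\le\Delta$. ∎

### 4.4 A Szegő Limit with Random Directions

Let $F$ be as in (3.1). Then $|F(z)|\le C|z|^{-d}$ and $|\nabla F(z)|\le C|z|^{-d-1}$. For $z,z'$ in the positive orthant we also have $2|z+z'|^d\ge|z|_\infty^d+|z'|_\infty^d$. In particular, the kernel of $\tau(u)$ is bounded by $Ce^{-|u|/2}$.

Let $\theta_i,\theta_j'$ be independent with law $\mathsf m$, and put
$$B_{ij}=F(i^{1/d}\theta_i+j^{1/d}\theta_j').$$
Let $B_n$ be the leading $n\times n$ section of $B$. Since $|B_{ij}|\le C/(i+j)$, (H) gives $\|B_n\|\le C$.

**Lemma 4.4.** *The function $\mathcal N$ is continuous on $(0,\infty)$. It is positive exactly when $t<t_*:=\max_\omega\|\hat\tau(\omega)\|$, and $t_*>0$. For each $t>0$, $\nu(t;B_n)/\log n\to\mathcal N(t)$ in probability.*

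*Proof.* **The function $\mathcal N$.** As a Hilbert–Schmidt valued function, $\hat\tau$ is analytic in $|\operatorname{Im}\omega|<1/2$ and tends to zero as $\omega\to\pm\infty$. It is not identically zero, because $F\ne0$ almost everywhere. Also $\mathcal N(t)<\infty$ by Plancherel's theorem.

For $t>0$, the Fredholm determinant $\det(I-t^{-2}\hat\tau(\omega)\hat\tau(\bar\omega)^*)$ is analytic and tends to $1$. So $t$ is a singular value of $\hat\tau(\omega)$ only for a discrete set of real $\omega$. This proves the claims about $\mathcal N$.

**Expected traces.** For an integer $p\ge1$, with $i_{p+1}=i_1$,
$$\operatorname{tr}(B_nB_n^*)^p=\sum_{i_1,j_1,\dots,i_p,j_p}\ \prod_{a=1}^pB_{i_aj_a}\overline{B_{i_{a+1}j_a}}.$$
Write this sum as an integral over $u_a,v_a\in[0,\log(n+1))$, with $i_a=\lfloor e^{u_a}\rfloor$ and $j_a=\lfloor e^{v_a}\rfloor$. The Jacobian attaches the weight $e^{(u+v)/2}$ to the factor with variables $u,v$. The weighted factor is at most $Ce^{-|u-v|/2}$ in modulus.

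Put $u_1=\alpha\log(n+1)$ with $0<\alpha<1$, and hold the other $2p-1$ variables at fixed, distinct, nonzero offsets from $u_1$. For large $n$ they all lie in range and give distinct indices. By homogeneity, the expected integrand tends to
$$\operatorname{tr}\prod_{a=1}^p\tau(u_a-v_a)\,\tau(u_{a+1}-v_a)^*.$$
The product of the exponential bounds is integrable over the offsets. Put $\tilde\tau(u)=\tau(-u)^*$. Dominated convergence and Fourier inversion give
$$\frac{\mathbb E\operatorname{tr}(B_nB_n^*)^p}{\log n}\longrightarrow\operatorname{tr}(\tau*\tilde\tau)^{*p}(0)=\frac1{2\pi}\int\operatorname{tr}\big(\hat\tau(\omega)\hat\tau(\omega)^*\big)^p\,d\omega.$$

**Concentration.** Resampling $\theta_i$ changes one row, whose squared norm is at most $C/i$. This changes $B_n^*B_n$ by at most $C/i$ in trace norm, and hence changes the trace of its $p$th power by at most $C_p/i$. Columns behave in the same way. By Efron–Stein, each trace has variance bounded in $n$.

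The measures $(\log n)^{-1}\sum_k\sigma_k(B_n)^2\delta_{\sigma_k(B_n)^2}$ are supported in a fixed compact interval, and all their moments converge in probability. They therefore converge weakly in probability. Integrating $s^{-1}\mathbf 1_{\{s>t^2\}}$ and using the continuity of $\mathcal N$ completes the proof. ∎

## 5 Proof of Theorems

### 5.1 The Upper Bound: Theorem 3.1(i)

Condition on the targets. For a source position $y$ and a cell $Q$, put
$$w(y)=\sum_i|\mathcal K(x_i,y)|^2,\qquad W_Q=\sum_{y_j\in Q}w(y_j),\qquad W=\max_QW_Q.$$
We may assume $W>0$. The columns belonging to $Q$ form a block of stable rank at most $S$, so $\|K_n\|^2\ge W/S$. Therefore
$$r_\varepsilon(K_n)\le S\varepsilon^{-2}D,\qquad D=\sum_QW_Q/W.$$
The quantity $D$ is at most the number of occupied cells, and in particular $D\le n$. It suffices to show that $\|D\|_{L^2}\le C\Phi(n)$ for large $n$, uniformly in $w$.

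**Case $d'=0$.** With $\kappa=\lfloor\log_{2^d}n\rfloor$,
$$D\le(2^d-1)\kappa+N([0,2^{-\kappa}]^d).\tag{5.1}$$
The last term is binomial with mean below $2^d$. So every moment of $D/\log n$ is bounded.

**Case $d'\ge1$.** Starting from $T_0=T$, bisect repeatedly at a median of $w$. This gives Borel sets $T_0\supset T_1\supset\dots\supset T_J$ with $|T_j|=2^{-j}|T|$, and numbers $t_j\ge0$ such that
$$w\ge t_j\text{ on }T_j,\qquad w\le t_j\text{ on }T_{j-1}\setminus T_j.$$
These sets do not depend on the sources.

Apply Lemma 4.1 to each $T_j$. Outside an event of probability $J\exp(-n^{1/(3d)})$, we have $W\ge t_jL/(32d^2j)$ for all $j\le J$.

Each cell outside $T$, and each source in $T_J$, contributes at most $1$ to $D$. A source in $T_{j-1}\setminus T_j$ contributes at most $t_j/W$. Hence
$$D\le2^dm+N(T_J)+\frac{32d^2}L\sum_{j=1}^Jj\,N(T_{j-1}).$$
Since $\|N(T_j)\|_{L^2}\le n|T_j|+1\le2^{d-j}mL+1$ and $2^J\ge L$, the right side has $L^2$ norm at most $Cm$. The exceptional event is negligible because $D\le n$. ∎

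### 5.2 The Lower Bounds: Theorem 3.1(ii) and (iii)

For $d'=0$, the kernel $|x-y|^{-d}$ works by Lemma 2.1 and Theorem 3.3, whose proof uses only part (i). Assume $d'\ge1$ and put $\gamma=2d-d'$, so that $d<\gamma<2d$.

We add two kernels. The first produces many comparable singular values. The second, with probability bounded below, produces one much larger singular value that hides them.

**Step 1: Close pairs.** If $|x-y|\le r$, then $y$ lies in a strip of volume at most $r^{d-d'}$ and $x$ lies in a ball about $y$. Restricting to boxes of side $r/(2\sqrt d)$ at the shared face gives a matching lower bound. Thus
$$cr^\gamma\le\mathbb P(|x_1-y_1|\le r)\le Cr^\gamma\qquad(0<r\le1).$$
Since $\gamma<2d$, integration gives
$$\mathbb E\min\{1,(\beta/|x_1-y_1|)^{2d}\}\le C\beta^\gamma\qquad(\beta>0).\tag{5.2}$$

Fix $a>0$, and let $V$ count the pairs at distance at most $r=an^{-2/\gamma}$. Then $\mathbb EV\ge ca^\gamma$ and
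$$\mathbb EV^2\le(\mathbb EV)^2+(1+Cnr^d)\,\mathbb EV.$$
Because $nr^d\to0$, the second moment method yields
$$\liminf_{n}\mathbb P(V\ge1)>0.\tag{5.3}$$

**Step 2: The kernel for size $n$.** Put
$$M=\lfloor(n/(32L))^{1/d}\rfloor,\qquad b=1/M,\qquad\lambda=nb^d,\qquad\beta=\vartheta n^{-2/\gamma},$$
with $\vartheta\in(0,1)$ to be chosen. For large $n$ we have $32L\le\lambda\le CL$ and $M^{d'}=\Theta(\Phi(n))$. Define
$$g_n(r)=f_b(r)+\lambda\,(L^{-2}+r^2/\beta^2)^{-d}.$$
It satisfies $|rg_n'|\le2d\,g_n$. By Lemma 2.1, it belongs to a class $\mathfrak F(S_d)$ independent of $n$.

Write its matrix as $G+\lambda H$, following the two terms. By Chernoff's bounds, the hypothesis of Lemma 4.2 holds for $G$ with probability $1-O(n^{-3})$.

Put $U=\sum_{i,j}\min\{1,H_{ij}\}$. By (5.2), $\mathbb EU\le C\vartheta^\gamma$. Fix $\vartheta$ so that $\mathbb EU\le c_1/16$. We also have
$$\nu(1;H)\le U.\tag{5.4}$$
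Indeed, the entries of $H$ that are at least $1$ form a matrix whose rank is at most their number. The other entries form a matrix whose trace norm is at most their sum.

**Step 3: Two outcomes.** For use in Step 4, we treat $A=G+\lambda H+E$, where $E$ is any random matrix with $\|E\|/\lambda\to0$ in probability. Discarding events of probability $o(1)$, assume that Lemma 4.2 applies to $G$ and that $\|E\|\le c_1\lambda/4$. Let $\varepsilon\le\varepsilon_d:=c_1/(2C_1+2)$.

*High rank.* With probability at least $3/4$ we have $U\le c_1/4$, and then $\|H\|\le c_1/4$. It follows that $\|A\|\le(C_1+1)\lambda$ and $\nu(c_1\lambda/2;A)\ge c_1M^{d'}$. Therefore
$$\mathbb P\big(r_\varepsilon(A)\ge c_1M^{d'}\big)\ge3/4-o(1).$$

*Low rank.* Choose $\delta>0$ with $\varepsilon(2\delta^2)^{-d}>C_1+3$. By (5.3), with probability bounded below some pair is within distance $\delta\beta$. Once $L\ge1/\delta$, the corresponding entry of $H$ is at least $(2\delta^2)^{-d}$. Since $G$ has nonnegative entries, $\varepsilon\|A\|>(C_1+2)\lambda$. Weyl's inequality and (5.4) now give
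$$r_\varepsilon(A)\le\nu\big((C_1+2)\lambda;A\big)\le\nu(1;H)\le U.$$
As $\mathbb EU$ is bounded, $\liminf_n\mathbb P(r_\varepsilon(A)\le c_1M^{d'}/2)>0$.

Together, the two outcomes give $\mathbb E\,r_\varepsilon(A)=\Omega(\Phi(n))$ and $\operatorname{Var}r_\varepsilon(A)=\Omega(\Phi(n)^2)$. Taking $E=0$ and using part (i) proves (ii).

**Step 4: A single kernel.** Each $g_n$ is bounded. By its definition and (5.2), as $n\to\infty$,
$$n\sup_rr^{2d}g_n(r)\le n(b^{2d}+\lambda\beta^{2d})\to0,\qquad n\,\mathbb Eg_n(|x_1-y_1|)\le Cn(b^\gamma+\lambda L^{2d}\beta^\gamma)\to0.$$
Starting from $n_0=1$, we can therefore choose $n_1<n_2<\cdots$ such that
$$n_q\sup_rr^{2d}g_{n_q}(r)\le2^{-q},\qquad n_q\,\mathbb Eg_{n_q}(|x_1-y_1|)\le2^{-q}n_{q-1}^{-2},\qquad\log n_q\ge q\sum_{1\le l<q}n_l\,g_{n_l}(0).$$

Let $g=\sum_{q\ge1}n_qg_{n_q}$. By the first condition, $g$ has the form $\sum_ka_k(b_k^2+r^2)^{-d}$ with $a_k>0$ and $\sum_k a_k<\infty$. So it is real-analytic for $r>0$ and satisfies $|rg'|\le2d\,g$. It thus lies in $\mathfrak F(S_d)$.

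At size $n=n_q$, its matrix satisfies $K_n/n=G+\lambda H+E'+E''$, where $E'$ collects the earlier terms of the series and $E''$ the later ones. The third condition gives $\|E'\|\le L/q$. The second gives $\mathbb E\|E''\|\le1/n$. Step 3 now applies and proves (iii). ∎

### 5.3 Proof of Theorem 3.2

Put $\varphi_j(t)=\mathbb E\Psi_t(K_{2^j})$. This function is continuous and nonincreasing. It tends to $\mathbb E\operatorname{rank}K_{2^j}$ as $t\to0$, and to $0$ as $t\to\infty$. Cutting the matrix into equal blocks gives
$$\varphi_j(t)\le4^{j-i}\varphi_i(t)\qquad(i\le j).\tag{5.5}$$

If $\mathbb E\operatorname{rank}K_{2^j}\le150j$ for infinitely many $j$, we are done, because $\operatorname{sr}\le\operatorname{rank}$. Otherwise, for all $j$ from some $j_0\ge1$ onward, choose $t_j>0$ with
$$\varphi_j(t_j)=150j,\qquad\text{and put}\qquad v_j=\sqrt j\;t_j/4^j.$$
Below, $n=2^j$.

**Case 1: $(v_j)$ is bounded.** Then $t_j=o(n^2)$. The kernel is nonzero at some point of the product of the two supports. By continuity, there are two sets of positive probability and a unimodular $\zeta$ such that $\operatorname{Re}(\zeta\mathcal K)$ is bounded below by a positive constant on their product.

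Except with probability exponentially small in $n$, each set contains a fixed fraction of the particles. Testing $K_n$ on their indicator vectors then gives $\|K_n\|\ge cn>\sqrt{t_j}$ for large $j$, where $c$ depends on the kernel and the distributions. By (4.1) and $\operatorname{sr}\le n$, we get $\mathbb E\operatorname{sr}(K_n)\le150j+o(1)$.

**Case 2: $(v_j)$ is unbounded.** There are infinitely many $j$ such that $v_i\le v_j$ for all $j_0\le i\le j$. Fix one, and write $t=t_j$ and $l_*=j-j_0$. We show that $\|K_n\|^2$ is unlikely to be much smaller than $t$.

For $1\le l\le l_*$, put $i=j-l$ and $s=4^{-l}t\sqrt{j/i}$. The inequality $v_i\le v_j$ says that $t_i\le s$. By (5.5),
$$s\varphi_j(s)\le s\,4^l\varphi_i(t_i)=150\,t\sqrt{ij},\qquad\text{whereas}\qquad t\varphi_j(t)=150\,tj.$$
Every singular value $\sigma$ satisfies $\min\{\sigma^2,t\}-\min\{\sigma^2,s\}\le t\,\mathbf 1_{\{\sigma^2>s\}}$. Summing and taking expectations, we obtain
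$$\mathbb E\,\nu(2^{-l}\sqrt t;K_n)\ge\mathbb E\,\nu(\sqrt s;K_n)\ge150\big(j-\sqrt{ij}\big)\ge75\,l.$$
Lemma 4.3(a) turns this into
$$\mathbb P\big(\|K_n\|^2\le4^{-l-2}t\big)\le2^{1-5l}\qquad(1\le l\le l_*).$$

Let $V=\max\{1,t/\|K_n\|^2\}$. Then
$$\mathbb E\big[V^2;\,V<4^{l_*+2}\big]\le4^6+\sum_{l\ge1}4^{2l+6}\,2^{1-5l}=3\cdot4^6.$$
On the event $V<4^{l_*+2}$, use (4.1), the Cauchy–Schwarz inequality and Lemma 4.3(b). On its complement, use $\operatorname{sr}\le2^j$. This gives
$$\mathbb E\operatorname{sr}(K_n)\le64\sqrt3\,(1200j+30)+2^{\,j+1-5(j-j_0)}.$$
The last term tends to zero. The theorem follows with $C_*=2\cdot10^5$, a value we have not optimized. ∎

### 5.4 Proof of Theorem 3.3

**Step 1: Coupling.** Order the Poisson points by maximum norm. Then $\xi_i=\Gamma_i^{1/d}\theta_i$ and $\eta_j=(\Gamma_j')^{1/d}\theta_j'$. Here $\Gamma$ and $\Gamma'$ are the arrival times of independent unit-rate Poisson processes, and the directions are independent of them and distributed as in Section 4.4.

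The points $\xi_i/\Gamma_{n+1}^{1/d}$, $i\le n$, form a uniform sample from $Y$ arranged in order. By homogeneity, $K_n/n$ is therefore distributed, up to permutations of rows and columns, as
$$\hat A_n=\big(F(a_n\xi_i+a_n'\eta_j)\big)_{i,j\le n},\qquad a_n=(n/\Gamma_{n+1})^{1/d},\quad a_n'=(n/\Gamma_{n+1}')^{1/d}.$$
Let $A=(F(\xi_i+\eta_j))_{i,j\ge1}$, with leading sections $A_n$.

Almost surely $\Gamma_i/i\to1$ and $\Gamma_j'/j\to1$. Together with the bounds on $F$ and $\nabla F$, this has three almost sure consequences.

- We have $\sup_{i,j}(i+j)|A_{ij}|<\infty$. By (H), $\Lambda<\infty$, and $\|A_n\|\to\Lambda\ge|A_{11}|>0$.
- We have $\max_{i,j\le n}(i+j)|(\hat A_n-A_n)_{ij}|\to0$. By (H), $\|\hat A_n-A_n\|\to0$.
- We have $(i+j)|A_{ij}-B_{ij}|\to0$ as $i+j\to\infty$. By (H), $A-B$ is a norm limit of finitely supported matrices, and so is compact.

**Step 2: Convergence.** By Step 1, for each $\delta>0$ the sequence $\nu(\delta;\hat A_n-B_n)$ is almost surely bounded. Weyl's inequality and Lemma 4.4 give $\nu(t;\hat A_n)/\log n\to\mathcal N(t)$ in probability. By monotonicity and the continuity of $\mathcal N$, this convergence is locally uniform in $t>0$.

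Since $\|\hat A_n\|\to\Lambda$, it follows that $r_\varepsilon(\hat A_n)/\log n\to\mathcal N(\varepsilon\Lambda)$ in probability. By Lemma 2.1 and (5.1), all moments of $r_\varepsilon(K_n)/\log n$ are bounded, so they converge as well. This proves (i).

**Step 3: Nondegeneracy.** By Lemma 4.4, $Z_\varepsilon=0$ exactly when $\Lambda\ge t_*/\varepsilon$. The pair $(\xi_1,\eta_1)$ has a positive density, and $F$ is unbounded near the origin. So $\Lambda\ge|F(\xi_1+\eta_1)|$ is unbounded, and $\mathbb P(Z_\varepsilon=0)>0$. Since $\Lambda<\infty$, this probability is less than $1$ for small $\varepsilon$.

In that case $Z_\varepsilon$ has positive mean and variance, which gives the stated orders. By the convergence of types theorem, every nondegenerate limit under centring and scaling is an affine image of $Z_\varepsilon$. It therefore has an atom and is not Gaussian. This proves (ii).

**Step 4: One dimension.** Here $\tau(u)=1/(2\cosh(u/2))$ and $\hat\tau(\omega)=\pi/\cosh(\pi\omega)$. This gives the formula for $Z_\varepsilon$, and $t_*=\pi$.

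Choose $a\in(\varepsilon,1)$. The random walks $\Gamma_i-ai$ and $\Gamma_j'-aj$ are independent and have positive drift. With positive probability, both stay nonnegative forever. On that event (H) gives $\Lambda\le\pi/a<\pi/\varepsilon$, and so $Z_\varepsilon>0$. This proves (iii). ∎

## 6 Comparison with Numerical Results

We report no new computations, but Theorem 3.3(iii) can be compared with the tables of [1]. For $1/|x-y|$ in one dimension and $\varepsilon=10^{-12}$, the tabulated mean rises from $17.82$ at $n=250$ to $31.70$ at $n=32000$. This is $1.98$ per doubling of $n$.

Step 2 of Section 5.4 shows that $\Lambda\ge\pi$, because $\mathcal N(t)>0$ for $t<\pi$. The limiting slope per doubling is therefore at most
$$\pi^{-2}\operatorname{arccosh}(10^{12})\log2\approx1.99.$$

The tabulated variances lie between $0.55$ and $0.84$ and show no growth. Our theorem does not say at which $n$ the term of order $\log^2n$ becomes visible. However, its coefficient does not vanish at small tolerances. As $\varepsilon\to0$,
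$$Z_\varepsilon-\pi^{-2}\log(2\pi/\varepsilon)\to-\pi^{-2}\log\Lambda\quad\text{almost surely}.$$
The limit is not constant, so Fatou's lemma gives $\liminf_{\varepsilon\to0}\operatorname{Var}Z_\varepsilon>0$.

## 7 Conclusion

For small fixed tolerance and the class $\mathfrak F(S)$, the worst-case mean and standard deviation of the numerical rank are both of order $\Phi(n)$. For any single continuous kernel, the mean returns to $O(\log n)$ infinitely often. The shared-vertex limit law shows that this last order is attained, and it answers the Gaussian question of [1] in the negative at fixed tolerance.

All three effects arise because the threshold is measured against $\sigma_1$, which is sensitive to unusually close particles. They are asymptotic in $n$. Because of the factor $\varepsilon^{-2}$, our upper bounds promise no savings at tolerances such as $10^{-12}$ and practical sizes. We have not determined the optimal joint dependence on $n$ and $\varepsilon$.

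## Appendix A: The Surrogate Rank

The Gaussian question of [1] can also be read as a question about
$$\mathcal R=M_\kappa+\sum_{Q\text{ of level }\le\kappa}\min\{N(Q),p\}.$$
Here $p$ is a fixed positive integer, $\kappa=\lfloor\log_{2^d}n\rfloor$, and $M_\kappa$ counts the sources with $\rho\le2^{-\kappa}$. An elementary argument settles this reading too.

Deleting a source changes $\mathcal R$ by at most one. It changes $\mathcal R$ only if the source is counted by $M_\kappa$ or lies in a cell with $N(Q)\le p$. At level $k\le\kappa$,
$$\mathbb P(N(Q)\le p)\le2^p\,\mathbb E2^{-N(Q)}\le2^p\exp(-2^{d(\kappa-k)-1}).$$
The Efron–Stein inequality therefore gives
$$\operatorname{Var}\mathcal R\le\mathbb EM_\kappa+p\,2^p\sum_{k\le\kappa}h_k\exp(-2^{d(\kappa-k)-1})=O(n^{d'/d}).$$

For $d'=0$, the variable $\mathcal R$ is thus integer-valued with bounded variance. By Chebyshev's inequality, its largest atom has mass bounded away from zero. So it has no nondegenerate Gaussian limit either.
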